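\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\renewcommand{\H}{\mathcal{H}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\meas}{meas}
\DeclareMathOperator*{\argmin}{argmin}

\title{Sharp Maximal $L^p$-Regularity for Convex Subgradient Flows,\\
with an Extension to a Class of Moving Prox-Regular Energies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

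\begin{abstract}
We consider the inclusion $\dot x+\partial\varphi(x)\ni f$ for an arbitrary proper, lower semicontinuous, convex function $\varphi$ on a Hilbert space. We extend Br\'ezis' maximal $L^2$-regularity theorem to all exponents $1<p<\infty$. If $x(0)$ minimizes $\varphi$, then
\[
\|f-\dot x\|_{L^p}\le \frac{p}{2\sqrt{p-1}}\,\|f\|_{L^p},
\]
and no smaller constant works for every $\varphi$. For initial points in the domain of $\partial\varphi$, the integral solution is absolutely continuous whenever $f\in L(\log L)^{1/2}$, and this order of growth is optimal. For merely integrable $f$, it is still differentiable and satisfies the inclusion almost everywhere.

A second argument gives existence, uniqueness and $L^p$-regularity, without sharp constants, for nonnegative, time-dependent, possibly nonconvex energies. We assume a global subgradient inequality with the quadratic correction of prox-regular sweeping processes, epigraphs moving with $L^p$ speed, and a subgradient at the initial point. In this setting a residual of Br\'ezis--Ekeland--Nayroles type attains the value zero and controls the error.
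\end{abstract}

\section{Introduction}

In a real Hilbert space $\H$, consider the evolution problem
\begin{equation}\label{P}
\left\{
\begin{aligned}
\dot x(t)+\partial\varphi_t(x(t))&\ni f(t)\qquad\text{for a.e. }t\in[0,T],\\
x(0)&=x_0 .
\end{aligned}
\right.
\end{equation}
When $\varphi_t$ is the indicator function of a moving set, this is Moreau's sweeping process \cite{Moreau}. When $\varphi_t=\varphi$ is a fixed convex function, it is the subgradient flow studied by Br\'ezis \cite{Brezis71,Brezis}, which covers obstacle problems, degenerate diffusions and the total variation flow. Both problems also have global descriptions, through integral inequalities or through the variational principle of Br\'ezis, Ekeland and Nayroles \cite{BE,Nayroles}.

Garrido and Vilches \cite{GV} recently carried these descriptions over to uniformly prox-regular moving sets. Their inequality contains a quadratic correction weighted by the speed of the trajectory. They prove its equivalence with the differential formulation among trajectories assumed to have bounded variation, and they leave aside whether their residual has a zero. Both points lead to the same question: \emph{when do the data force the trajectory to have an integrable velocity?}

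For a sweeping process with an absolutely continuous moving set the answer is known, because the reaction $\xi:=f-\dot x$ is bounded pointwise by $\|f\|$ plus the speed of the set \cite{ET}. No such bound is available once a potential with unbounded subgradients is present. The basic result is then Br\'ezis' theorem: for convex $\varphi$ and $x_0\in\dom\varphi$, a force in $L^2(0,T;\H)$ produces a velocity in $L^2(0,T;\H)$. Its proof rests on the energy identity and is tied to the exponent $2$.

We prove that the exponent can be chosen freely. For every proper, lower semicontinuous, convex $\varphi$ and every $1<p<\infty$, Theorem~\ref{thm-Lp} gives
\begin{equation}\label{main}
\|f-\dot x\|_{p}\le \|\dot y\|_p+C_p\|f\|_{p},
\qquad C_p:=\frac{p}{2\sqrt{p-1}},
\end{equation}
where $y$ is the unforced trajectory starting at $x_0$. The constant is optimal in this class (Proposition~\ref{prop-sharp}). For $x_0\in\dom\partial\varphi$ we also identify $L(\log L)^{1/2}$ as the integrability threshold for integral solutions to be strong solutions (Theorem~\ref{thm-end} and Proposition~\ref{prop-sharp}). All the positive statements come from a single inequality, Theorem~\ref{thm-master}.

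We then return to moving nonconvex constraints. Theorem~\ref{thm-moving} establishes well-posedness in $W^{1,p}$, for $1<p<\infty$, under assumptions $(\mathsf H_1)$ and $(\mathsf H_2)$ of Section~\ref{sec-moving}. These ask for a nonnegative energy, a global subgradient inequality with quadratic correction, and an $L^p$ bound on the speed of the epigraph.

For linear generators of analytic semigroups on Hilbert spaces, maximal $L^p$-regularity is de Simon's theorem \cite{deSimon}. There the passage from $2$ to $p$ uses singular integrals, and hence linearity. Linearizing \eqref{P} leads to equations with rough time-dependent coefficients, for which maximal $L^p$-regularity can fail \cite{BMV}. The nonlinear theory has been extended to time-dependent energies \cite{Kenmochi}, to nonconvex energies \cite{DMT,MT} and to perturbed equations \cite{AH}, with square-integrable velocities. Error identities based on the Br\'ezis--Ekeland--Nayroles principle are developed in \cite{AKK}. We know of no earlier maximal $L^p$-regularity theorem for general convex $\varphi$ with $p\ne2$, whatever the constant.

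The idea behind \eqref{main} is to replace the energy by the action $\int\|\dot y\|^p$ of the unforced trajectory, viewed as a function of its starting point $u$. For smooth $\varphi$, the gradient of this function has norm at most $C_p\|\nabla\varphi(u)\|^{p-1}$. We prove this with a monotone quantity for the linearized flow, in the spirit of the Bellman function method for bilinear embeddings \cite{CD}. The form of the resulting inequality is modeled on martingale inequalities of Garsia's type \cite{Garsia}. The nonconvex part uses Lipschitz envelopes and integration over levels, as in the Marcinkiewicz theorem and the Garsia--Neveu lemma.

Section~\ref{sec-prelim} gathers the classical facts that we use. Section~\ref{sec-master} proves the comparison inequality, and Section~\ref{sec-equiv} derives the regularity theorems and their sharpness. Moving prox-regular energies are treated in Section~\ref{sec-moving}, and the associated variational principle in Section~\ref{sec-BEN}.

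\section{Notation and Preliminary Results}\label{sec-prelim}

We fix $T\in\,]0,\infty[$. The inner product and norm of $\H$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$, and $\|\cdot\|_p$ is the $L^p$-norm on $[0,T]$. We abbreviate lower semicontinuous to lsc.

\subsection{Subgradients and solutions}

Let $\psi\colon\H\to\R\cup\{+\infty\}$ be proper and lsc. The symbol $\partial\psi$ denotes the proximal subdifferential. Thus $\zeta\in\partial\psi(x)$ means that $\psi(x)$ is finite and that, for some $\sigma\ge0$,
\[
\psi(u)\ge\psi(x)+\langle\zeta,u-x\rangle-\sigma\|u-x\|^2
\quad\text{for all $u$ near $x$}.
\]
For convex $\psi$ this is the usual subdifferential, which is maximal monotone. In that case the slope $|\partial\psi|(x):=\inf\{\|\zeta\|:\zeta\in\partial\psi(x)\}\in[0,+\infty]$ is lsc.

A nonempty closed set $Z$, with indicator function $\delta_Z$, is \emph{$\rho$-uniformly prox-regular} if
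\[
\langle\zeta,u-x\rangle\le\frac{\|\zeta\|}{2\rho}\|u-x\|^2
\qquad\text{for all }x,u\in Z,\ \zeta\in\partial\delta_Z(x).
\]
Points at distance less than $\rho$ from such a set have a nearest point in it \cite{PRT}.

\begin{definition}
Let $f\in L^1(0,T;\H)$. A \emph{strong solution} is a mapping $x\in W^{1,1}(0,T;\H)$ satisfying \eqref{P}. Its \emph{reaction} is $\xi:=f-\dot x$.

If $\varphi_t=\varphi$ is convex, an \emph{integral solution} is a continuous mapping $x$ with $x(0)=x_0$ such that
\begin{equation}\label{integral}
\tfrac12\|x(t)-u\|^2\le\tfrac12\|x(s)-u\|^2+\int_s^t\langle f(r)-\zeta,x(r)-u\rangle\,dr
\end{equation}
whenever $s\le t$ and $\zeta\in\partial\varphi(u)$. The \emph{free trajectory} $y$ is the integral solution on $[0,\infty[$ with $f=0$ and $y(0)=x_0$.
\end{definition}

\subsection{Convex subgradient flows}

Until the end of Section~\ref{sec-equiv}, the function $\varphi_t=\varphi$ is proper, lsc and convex. The following facts are in \cite[Chapters II and III]{Brezis}.

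\begin{proposition}\label{prop-classical}
Let $x_0\in\cl\dom\varphi$ and $f\in L^1(0,T;\H)$.
\begin{enumerate}
\item[(a)] There is a unique integral solution, and every strong solution is an integral solution. Integral solutions $x,\tilde x$ with forces $f,\tilde f$ satisfy
\[
\|x(t)-\tilde x(t)\|\le\|x(s)-\tilde x(s)\|+\int_s^t\|f-\tilde f\|\,dr\qquad(s\le t).
\]
\item[(b)] On $]0,\infty[$, the free trajectory is locally Lipschitz and takes values in $\dom\partial\varphi$. Its speed agrees a.e.\ with a nonincreasing function bounded by $|\partial\varphi|(x_0)$.
\item[(c)] For $\lambda>0$, the Yosida approximation $A_\lambda$ of $\partial\varphi$ is Lipschitz and is the gradient of a convex function. It satisfies $A_\lambda u\in\partial\varphi(u-\lambda A_\lambda u)$ and $\|A_\lambda u\|\le|\partial\varphi|(u)$.
\end{enumerate}
\end{proposition}

\begin{lemma}\label{lem-diff}
If an integral solution $x$ is differentiable at a Lebesgue point $t\in\,]0,T[$ of $f$, then $f(t)-\dot x(t)\in\partial\varphi(x(t))$. In particular, an absolutely continuous integral solution is strong.
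\end{lemma}

\begin{proof}
Differentiating \eqref{integral} gives $\langle f(t)-\dot x(t)-\zeta,x(t)-u\rangle\ge0$ whenever $\zeta\in\partial\varphi(u)$. The conclusion follows by maximality.
\end{proof}

\section{Comparison Between Forced and Free Trajectories}\label{sec-master}

For $h\in L^2(0,\infty)$ and $v\in\H$, put
\[
P_h(v):=\int_0^{\|v\|^2}h(s)\,ds,\qquad
Q_h(v):=\Bigl(\int_0^{\|v\|^2}h(s)^2\,ds\Bigr)^{1/2}.
\]
These functions are continuous in $v$, and
\begin{equation}\label{PQ}
|P_h(v)-P_{\tilde h}(v)|\le\|h-\tilde h\|_{L^2}\|v\|,\qquad
|Q_h(v)-Q_{\tilde h}(v)|\le\|h-\tilde h\|_{L^2}.
\end{equation}
In particular, $P_h$ grows at most linearly and $Q_h$ is bounded.

The next lemma is the central step. Its hypothesis holds with $\gamma=1$ when $A$ is the gradient of a convex function, by the Cauchy--Schwarz inequality for the Hessian.

\begin{lemma}\label{lem-key}
Let $A\colon\R^n\to\R^n$ be smooth, Lipschitz and monotone. Suppose that every Jacobian matrix $J=DA(u)$ satisfies
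\begin{equation}\label{sector}
|\langle Jv,w\rangle|\le\gamma\,\langle Jv,v\rangle^{1/2}\langle Jw,w\rangle^{1/2}
\qquad\text{for all }v,w\in\R^n.
\end{equation}
Let $(S_t)$ be the flow of $-A$, let $h\in L^2(0,\infty)$ be continuous on $[0,\infty[$, and define
\[
\Psi(\tau,u):=\int_0^\tau P_h(AS_tu)\,dt .
\]
Then $\|\nabla_u\Psi(\tau,u)\|\le\gamma\,Q_h(Au)$ for all $\tau\ge0$ and $u\in\R^n$.
\end{lemma}

\begin{proof}
Fix a unit vector $e$, and set
\[
w(t):=AS_tu,\qquad v(t):=DS_t(u)e,\qquad J(t):=DA(S_tu).
\]
Then $\dot w=-Jw$ and $\dot v=-Jv$. In particular, $v$ never vanishes. Differentiation under the integral sign gives
\begin{equation}\label{dPsi}
\langle\nabla_u\Psi(\tau,u),e\rangle=\int_0^\tau2h(\|w\|^2)\,\langle Jv,w\rangle\,dt .
\end{equation}
For $\eps>0$, let $k(s):=(\eps+\int_0^sh^2)^{1/2}$, so that $2kk'=h^2$. Evaluating $k$, $k'$ and $h$ at $\|w\|^2$, we obtain
\[
-\frac{d}{dt}\bigl(k(\|w\|^2)\|v\|\bigr)
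=2k'\,\|v\|\,\langle Jw,w\rangle+\frac{k}{\|v\|}\langle Jv,v\rangle
\ge2|h|\,\langle Jw,w\rangle^{1/2}\langle Jv,v\rangle^{1/2}.
\]
By \eqref{sector}, the absolute value of the integrand in \eqref{dPsi} is at most $\gamma$ times the left-hand side. Hence
\[
|\langle\nabla_u\Psi(\tau,u),e\rangle|\le\gamma\,k(\|Au\|^2).
\]
It remains to let $\eps\downarrow0$.
\end{proof}

\begin{theorem}\label{thm-master}
Let $\varphi$ be proper, lsc and convex, let $x_0\in\dom\partial\varphi$, and let $f\in L^2(0,T;\H)$. Let $\xi$ be the reaction of the strong solution and $y$ the free trajectory. Then, for every $h\in L^2(0,\infty)$,
\begin{equation}\label{master}
\Bigl|\int_0^TP_h(\xi(t))\,dt-\int_0^TP_h(\dot y(t))\,dt\Bigr|
\le\int_0^T\|f(t)\|\,Q_h(\xi(t))\,dt .
\end{equation}
\end{theorem}

\begin{proof}
By the growth bounds on $P_h$ and $Q_h$, inequality \eqref{master} is preserved when $\xi$, $\dot y$ and $f$ converge in $L^2$. We use this to argue by approximation.

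\smallskip
\noindent\textbf{Claim 1:} \emph{The theorem holds if $\H=\R^n$ and $A=\nabla\varphi$ is smooth and Lipschitz.}

By \eqref{PQ}, we may take $h$ continuous. The semigroup property gives
\[
\partial_\tau\Psi(\tau,u)+\langle\nabla_u\Psi(\tau,u),Au\rangle=P_h(Au).
\]
Since $\dot x=f-Ax$ and $\xi=Ax$, it follows that
\[
\frac{d}{dt}\Psi(T-t,x(t))=-P_h(\xi(t))+\langle\nabla_u\Psi(T-t,x(t)),f(t)\rangle .
\]
Integrate over $[0,T]$, note that $\Psi(T,x_0)=\int_0^TP_h(\dot y)\,dt$, and apply Lemma~\ref{lem-key}.

\smallskip
\noindent\textbf{Claim 2:} \emph{The theorem holds in any $\H$ if $A=\nabla\varphi$ is Lipschitz.}

The functions $x,y,Ax,Ay,f$ take their values, a.e., in a separable closed subspace. Let $\Pi_n$ be finite-rank orthogonal projections converging to the identity on that subspace. Mollifying the restriction of $\varphi$ to $\Pi_n\H$ gives a smooth convex function. Its gradient $A_n$ obeys the same Lipschitz bound as $A$, and we may arrange that $\|A_n-\Pi_nA\|\le1/n$ on $\Pi_n\H$.

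Let $x_n$ solve the problem with data $A_n$, $\Pi_nx_0$, $\Pi_nf$. Since $A_n\Pi_nx\to Ax$ uniformly, Gronwall's lemma applied to $x_n-\Pi_nx$ shows that $x_n\to x$ and $A_nx_n\to Ax$ uniformly. The same holds for the free trajectories, so Claim~1 passes to the limit.

\smallskip
\noindent\textbf{Claim 3:} \emph{The theorem holds in general.}

Let $\dot x_\lambda+A_\lambda x_\lambda=f$ with $x_\lambda(0)=x_0$, and put $\xi_\lambda:=A_\lambda x_\lambda$. Claim~2 with $h=\one_{[0,N]}$ and $N\to\infty$ gives
\[
\|\xi_\lambda\|_2^2\le T\,|\partial\varphi|(x_0)^2+\|f\|_2\|\xi_\lambda\|_2 .
\]
Thus $(\xi_\lambda)$ is bounded in $L^2$. We now recall the Crandall--Pazy argument for strong convergence. By Proposition~\ref{prop-classical}(c) and monotonicity,
\[
\int_0^T\langle\xi_\lambda-\xi_\mu,\lambda\xi_\lambda-\mu\xi_\mu\rangle\,dt
\le\int_0^T\langle\xi_\lambda-\xi_\mu,x_\lambda-x_\mu\rangle\,dt
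=-\tfrac12\|x_\lambda(T)-x_\mu(T)\|^2 .
\]
Consequently,
\[
(\lambda+\mu)\|\xi_\lambda-\xi_\mu\|_2^2\le(\lambda-\mu)\bigl(\|\xi_\mu\|_2^2-\|\xi_\lambda\|_2^2\bigr).
\]
So $\|\xi_\lambda\|_2$ increases to a finite limit as $\lambda\downarrow0$, and $(\xi_\lambda)$ is Cauchy in $L^2$. Then $x_\lambda$ converges in $W^{1,2}$. Its limit is a strong solution because the graph of $\partial\varphi$ is closed. The same reasoning applies with $f=0$, and \eqref{master} follows from Claim~2.
\end{proof}

\section{Maximal Regularity and Equivalence Between Integral and Strong Solutions}\label{sec-equiv}

Given $x_0\in\cl\dom\varphi$ and $f\in L^1(0,T;\H)$, let $x_n$ be the strong solution with initial point $y(1/n)$ and force $f\one_{\{\|f\|\le n\}}$. Denote its reaction by $\xi_n$. By Proposition~\ref{prop-classical}, $x_n$ converges uniformly to the integral solution $x$, and $\|\dot y(\cdot+1/n)\|\le\|\dot y\|$ a.e. Theorem~\ref{thm-master} therefore gives
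\begin{equation}\label{master-n}
\int_0^TP_h(\xi_n)\,dt\le\int_0^TP_h(\dot y)\,dt+\int_0^T\|f\|\,Q_h(\xi_n)\,dt
\qquad\text{for }0\le h\in L^2(0,\infty).
\end{equation}
Each estimate below corresponds to a choice of $h$.

\begin{theorem}\label{thm-Lp}
Let $\varphi$ be proper, lsc and convex, let $1<p<\infty$, and let $f\in L^p(0,T;\H)$. Assume that the free trajectory from $x_0\in\cl\dom\varphi$ satisfies $\dot y\in L^p(0,T;\H)$, as is the case for every $x_0\in\dom\partial\varphi$. Then the integral solution is a strong solution in $W^{1,p}(0,T;\H)$, and
\[
\|f-\dot x\|_p\le\|\dot y\|_p+\frac{p}{2\sqrt{p-1}}\,\|f\|_p .
\]
The term $\|\dot y\|_p$ vanishes if $x_0$ minimizes $\varphi$.
\end{theorem}

\begin{proof}
Take $h(s)=\frac p2s^{p/2-1}\one_{]0,N^2[}(s)$, which is square integrable because $p>1$. Then
\[
P_h(v)=\min(\|v\|,N)^p,\qquad Q_h(v)=C_p\min(\|v\|,N)^{p-1}.
\]
Let $X$ be the $L^p$-norm of $\min(\|\xi_n\|,N)$. By \eqref{master-n} and H\"older's inequality,
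\[
X^p\le\|\dot y\|_p^p+C_p\|f\|_pX^{p-1}.
\]
Either $X\le\|\dot y\|_p$, or we may divide by $X^{p-1}$. In both cases $X\le\|\dot y\|_p+C_p\|f\|_p$. Letting $N\to\infty$ gives the same bound for $\|\xi_n\|_p$. Hence $x\in W^{1,p}$ and $\xi_n\rightharpoonup f-\dot x$ in $L^p$. We conclude by weak lower semicontinuity of the norm and Lemma~\ref{lem-diff}.
\end{proof}

We turn to the two ends of the scale.

\begin{theorem}\label{thm-end}
Let $\varphi$ be proper, lsc and convex, let $x_0\in\cl\dom\varphi$ and $f\in L^1(0,T;\H)$, and let $x$ be the integral solution.
\begin{enumerate}
\item[(a)] At almost every $t$, the mapping $x$ is differentiable and $f(t)-\dot x(t)\in\partial\varphi(x(t))$.
\item[(b)] If $x_0\in\dom\partial\varphi$ and $\int_0^T\|f\|\sqrt{\log(e+\|f\|)}\,dt<\infty$, then $x$ is a strong solution.
\item[(c)] If $x_0$ minimizes $\varphi$, then
\[
\int_0^\infty\bigl(\meas\{t:|\partial\varphi|(x(t))^2>s\}\bigr)^2\,ds\le\|f\|_1^2 .
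\]
\item[(d)] If $x_0$ minimizes $\varphi$, $\|f\|_\infty\le1$ and $0<\alpha<2$, then
\[
\int_0^T\exp\bigl(\alpha\|f-\dot x\|^2\bigr)\,dt\le\frac{T}{1-\sqrt{\alpha/2}} .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lower semicontinuity of the slope gives
\begin{equation}\label{slope}
|\partial\varphi|(x(t))\le\liminf_n\|\xi_n(t)\|\qquad\text{for a.e. }t.
\end{equation}

(a) With $h=\one_{[0,\beta^2]}$, inequality \eqref{master-n} yields
\begin{equation}\label{weak}
\int_0^T\min(\|\xi_n\|,\beta)^2\,dt\le\int_0^T\min(\|\dot y\|,\beta)^2\,dt+\beta\|f\|_1 .
\end{equation}
The right-hand side is $o(\beta^2)$ as $\beta\to\infty$. By \eqref{slope} and Fatou's lemma, $x(t)\in\dom\partial\varphi$ for a.e.\ $t$.

For such a $t$, the constant $x(t)$ solves the inclusion with any constant force $\zeta\in\partial\varphi(x(t))$. Hence $\|x(r)-x(t)\|\le\int_t^r\|f-\zeta\|$ for $r\ge t$. By Lebesgue's differentiation theorem, the closed sets
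\[
E_M:=\{t:\|x(r)-x(t)\|\le M(r-t)\text{ for all }r\in[t,T]\},\qquad M\in\mathbb N,
\]
cover almost all of $[0,T]$.

The restriction of $x$ to $E_M$ has an $M$-Lipschitz extension $x^M$, which is differentiable a.e. Let $t$ be a density point of $E_M$. For $r$ near $t$, put $r':=\max(E_M\cap[0,r])$. Then
\[
\|x(r)-x^M(r)\|\le2M(r-r')=o(|r-t|).
\]
Thus $x$ is differentiable a.e.\ in $E_M$, and Lemma~\ref{lem-diff} applies.

(b) Choose $\xi_0\in\partial\varphi(x_0)$ and replace $(\varphi,f)$ by $(\varphi-\langle\xi_0,\cdot\rangle,f-\xi_0)$. We may then assume that $\dot y=0$. By \eqref{weak}, the set $D_{n,\beta}:=\{\|\xi_n\|>\beta\}$ has measure at most $\|f\|_1/\beta$.

For $\beta\ge1$, take $h(s)=(2\sqrt s)^{-1}\one_{]\beta^2,N[}(s)$ and let $N\to\infty$. Distinguishing the cases $\|\xi_n\|\le\|f\|^2$ and $\|\xi_n\|>\|f\|^2$, we obtain
\begin{align*}
\int_0^T(\|\xi_n\|-\beta)_+\,dt
&\le\int_{D_{n,\beta}}\|f\|\sqrt{\tfrac12\log\|\xi_n\|}\,dt\\
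&\le\int_{D_{n,\beta}}\|f\|\sqrt{\log(e+\|f\|)}\,dt+\int_{D_{n,\beta}}\|\xi_n\|^{3/4}\,dt .
\end{align*}
The bound on the level sets shows that the last integral is at most $4\|f\|_1\beta^{-1/4}$. Hence both terms tend to zero as $\beta\to\infty$, uniformly in $n$. The sequence $(\dot x_n)$ is therefore uniformly integrable, and $x$ is absolutely continuous.

(c) Take $h(s)=\meas\{\|\xi_n\|^2>s\}$. By Fubini's theorem, $\int_0^TP_h(\xi_n)\,dt=\|h\|_{L^2}^2$. Thus \eqref{master-n} gives $\|h\|_{L^2}\le\|f\|_1$. Now use \eqref{slope} and Fatou's lemma.

(d) Here $\xi_n=\xi$. Take $h(s)=\alpha e^{\alpha s}\one_{[0,N]}(s)$ and put $m:=\min(\|\xi\|^2,N)$. Then
\[
\int_0^T(e^{\alpha m}-1)\,dt\le\sqrt{\alpha/2}\int_0^Te^{\alpha m}\,dt .
\]
Rearrange and let $N\to\infty$.
\end{proof}

A single dry-friction potential shows that Theorem~\ref{thm-Lp} and Theorem~\ref{thm-end}(b) are sharp.

\begin{proposition}\label{prop-sharp}
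Let $\H=L^2(0,\infty)$, $\varphi(u)=\int_0^\infty|u(s)|\,ds$, $x_0=0$ and $T=1$.
\begin{enumerate}
\item[(a)] For $1<p<\infty$, the supremum of $\|f-\dot x\|_p/\|f\|_p$ over nonzero $f\in L^p(0,1;\H)$ equals $C_p$.
\item[(b)] Let $\Theta\colon[0,\infty[\,\to[0,\infty[$ satisfy $\Theta(r)=o(r\sqrt{\log r})$ as $r\to\infty$. There is $f\in L^1(0,1;\H)$ with $\int_0^1\Theta(\|f\|)\,dt<\infty$ whose integral solution has unbounded variation.
\end{enumerate}
\end{proposition}

\begin{proof}
If $u\in\H$ is nonnegative and vanishes outside a set $D$ of finite measure, then $\one_D\in\partial\varphi(u)$. This verifies the inclusion in both constructions.

(a) Let $N>1$, $\alpha:=2-2/p$ and $\tau=\tau(s):=s^{-p/2}$. Put $\theta:=t$ if $p\le2$, and $\theta:=1-t$ if $p>2$. On the region $\{1<s<N,\ \theta<\tau(s)\}$ define
\[
x(t)(s):=\tau\,\bigl|(\theta/\tau)^\alpha-\theta/\tau\bigr|,\qquad
\xi(t)(s):=1,\qquad
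f(t)(s):=\alpha(\theta/\tau)^{\alpha-1}.
\]
Let all three functions vanish elsewhere. Then $x(0)=0$, $\dot x+\xi=f$ and $\xi\in\partial\varphi(x)$. With $m(\theta):=\min(\theta^{-2/p},N)$, we have $\|\xi(t)\|^2=m(\theta)-1$ and
\[
\|f(t)\|^2=\alpha^2\theta^{2-4/p}\int_1^{m(\theta)}s^{p-2}\,ds
\le C_p^{-2}\,\theta^{2-4/p}\,m(\theta)^{p-1}.
\]
Split the time integrals at $\theta=N^{-p/2}$. As $N\to\infty$, this gives
\[
\|\xi\|_p^p=(1+o(1))\,\frac p2\log N,\qquad
\|f\|_p^p\le C_p^{-p}\Bigl(\frac p2\log N+\frac1{p-1}\Bigr).
\]
Together with Theorem~\ref{thm-Lp}, this proves (a).

(b) For $1<s<N$, set
\[
x^N(t)(s):=\bigl(s^{-1/2}\min(t\sqrt N,1)-t\bigr)_+,
\]
and let $x^N(t)(s):=0$ for other $s$. This is a strong solution that vanishes at $t=0$ and $t=1$. Its force has norm $\sqrt{N\log N}$ for $t<N^{-1/2}$ and is zero afterwards. Its reaction is the indicator of $\{1<s<\min(t^{-2},N)\}$, whose $L^1(0,1;\H)$-norm is at least $\frac14\log N$ for large $N$.

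Divide $[0,1[$ into consecutive intervals $I_j$ of length $2^{-j}$, $j\ge1$, with left endpoints $t_j$. On $I_j$ use the rescaled solution
\[
x(t)(s):=2^{-j}x^{N_j}\bigl(2^j(t-t_j)\bigr)(s/c_j^2),\qquad c_j:=2^j/\log N_j .
\]
Then $\int_{I_j}\|\xi\|\ge\frac14$ and $\int_{I_j}\|f\|=(\log N_j)^{-1/2}$. The only nonzero value of $\|f\|$ on $I_j$ is $r_j:=2^j(N_j/\log N_j)^{1/2}$. Choose $N_j$ so large that
\[
(\log N_j)^{-1/2}\bigl(1+\Theta(r_j)/r_j\bigr)\le2^{-j}.
\]
Then $\|f\|$ and $\Theta(\|f\|)$ are integrable. By uniqueness, the integral solution equals $x$ on $[0,1[$. Its variation on $I_j$ is at least $\frac14-2^{-j}$.
\end{proof}

\begin{remark}
A potential is not essential. Suppose that $A$ is maximal monotone and \emph{angle-bounded}: for some $\sigma\ge\frac14$,
\[
\langle u^*-w^*,w-v\rangle\le\sigma\langle u^*-v^*,u-v\rangle
\qquad(u^*\in Au,\ v^*\in Av,\ w^*\in Aw).
\]
This property passes to $A_\lambda$, because $\langle u^*-w^*,w^*-v^*\rangle\le\frac14\|u^*-v^*\|^2$. It also survives projection and mollification. Linearizing it gives $\langle Jv,w\rangle\le\sigma\langle Jv,v\rangle+\langle Jw,w\rangle$, and hence \eqref{sector} with $\gamma=2\sqrt\sigma$. For $x_0\in\dom A$, the proofs of Theorems~\ref{thm-master} and~\ref{thm-Lp} therefore apply, with the terms involving $\|f\|$ multiplied by $2\sqrt\sigma$.
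\end{remark}

\section{Moving Prox-Regular Energies}\label{sec-moving}

\subsection{Framework and examples}

Fix $1<p<\infty$. We consider proper lsc functions $\varphi_t\colon\H\to[0,+\infty]$, $t\in[0,T]$, with the following properties.
\begin{enumerate}
\item[$(\mathsf H_1)$] There is $\kappa>0$ such that, for all $t$, all $\xi\in\partial\varphi_t(x)$ and all $u\in\H$,
\[
\varphi_t(u)\ge\varphi_t(x)+\langle\xi,u-x\rangle-\kappa(1+\|\xi\|)\|u-x\|^2 .
\]
\item[$(\mathsf H_2)$] There is a nonnegative $a\in L^p(0,T)$ such that, for all $s,t\in[0,T]$ and $u\in\dom\varphi_s$, some $\hat u\in\H$ satisfies
\[
\|\hat u-u\|\le\Bigl|\int_s^ta\Bigr|,\qquad
\varphi_t(\hat u)\le\varphi_s(u)+\Bigl|\int_s^ta\Bigr| .
\]
\end{enumerate}
We call $\hat u$ a \emph{transport} of $u$ to time $t$. The first assumption is a global form of the conditions in \cite{DMT,MT}. The second is of the type used in \cite{Kenmochi}.

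\begin{example}
Let $E$ be a closed subspace of $\H$. Let $\psi\ge0$ be proper, lsc and convex, with $\psi(u+e)\le\psi(u)+L\|e\|$ for all $u\in\H$ and $e\in E$. Let $Z(t)\subset E$ be $\rho$-uniformly prox-regular, and suppose that the Hausdorff distance between $Z(s)$ and $Z(t)$ is at most $|\int_s^tb|$, where $0\le b\in L^p$. Put
\[
C(t):=Z(t)+E^\perp,\qquad\varphi_t:=\psi+\delta_{C(t)} .
\]
Then $(\mathsf H_2)$ holds with $a=(1+L)(1+b)$.

To verify $(\mathsf H_1)$, take $\xi\in\partial\varphi_t(x)$ and $u\in\dom\varphi_t$. For small $\theta>0$, let $z$ be the projection of $u_\theta:=x+\theta(u-x)$ onto $C(t)$. Then $u_\theta-z$ is a proximal normal at $z$ and belongs to $E$. Test prox-regularity at $z$ against $x$ and $u$, and average:
\[
\|u_\theta-z\|\le\frac{(1-\theta)\|x-z\|^2+\theta\|u-z\|^2}{2\rho}
=\frac{\theta}{2\rho}\|u-x\|^2+O(\theta^2).
\]
On the other hand,
\[
\langle\xi,z-x\rangle-O(\theta^2)\le\psi(z)-\psi(x)\le\theta(\psi(u)-\psi(x))+L\|u_\theta-z\|.
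\]
Dividing by $\theta$ and letting $\theta\downarrow0$ gives $(\mathsf H_1)$ with $\kappa=\max(1,L)/(2\rho)$.

For $E=\H$ and $\psi=0$, we recover the prox-regular sweeping process. One may also take for $\psi$ the total variation on $L^2(\Omega)$, and for $E$ a finite-dimensional subspace of $BV(\Omega)\cap L^2(\Omega)$. This gives the total variation flow with moving nonconvex constraints on finitely many moments.
\end{example}

\subsection{The catching-up scheme}

Given a partition $0=t_0<\dots<t_n=T$, put $\tau_k:=t_k-t_{k-1}$ and $\varphi^k:=\varphi_{t_k}$. Let $f_k$ and $a_k$ be the averages of $f$ and $a$ over $[t_{k-1},t_k]$. The scheme is
\begin{equation}\label{scheme}
z_k:=x_{k-1}+\tau_kf_k,\qquad
x_k\in\argmin_{u\in\H}\Bigl\{\varphi^k(u)+\frac{\|u-z_k\|^2}{2\tau_k}\Bigr\}.
\end{equation}
Thus $\xi_k:=(z_k-x_k)/\tau_k$ belongs to $\partial\varphi^k(x_k)$.

\begin{lemma}\label{lem-prox}
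Assume $(\mathsf H_1)$ and let $0<R\le1/(8\kappa)$. Suppose that $\tau_k\le R$ and that
\[
2\tau_k\varphi^k(w)+\|w-z_k\|^2<R^2
\]
for some $w$. Then the minimum in \eqref{scheme} is attained, and every minimizer satisfies $\|x_k-z_k\|<R$.
\end{lemma}

\begin{proof}
The minimum is attained when $z_k$ is replaced by any point of a dense subset of $\H$; see \cite[Theorems 1.3.1 and 1.5.1]{CLSW}. Let $z',z''$ be such points close to $z_k$, with minimizers $x',x''$. Comparison with $w$ gives $\|x'-z'\|<R$ and $\|x''-z''\|<R$. Adding $(\mathsf H_1)$ at $x'$ and at $x''$, we get
\[
\langle z'-z'',x'-x''\rangle\ge(1-4\kappa R)\|x'-x''\|^2\ge\tfrac12\|x'-x''\|^2 .
\]
Hence $x'$ converges as $z'\to z_k$, and the limit is a minimizer by lower semicontinuity. The last assertion follows by comparison with $w$.
\end{proof}

Below the exponent $2$, the following elementary inequality takes the place of the energy estimate.

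\begin{lemma}\label{lem-elem}
Let $\tau,\beta>0$ and let $d,d',\zeta,G\in\H$ satisfy $d+\tau\zeta=d'+\tau G$. Put $c:=\min(\|\zeta\|,\beta)$. Then
\[
\min\bigl(\beta\|d\|,\langle\zeta,d\rangle\bigr)+\tau c^2\le\beta\|d'\|+\tau c\|G\| .
\]
\end{lemma}

\begin{proof}
Denote the minimum by $m$. If $\|\zeta\|\le\beta$, then $m+\tau c^2\le\langle\zeta,d'+\tau G\rangle$, which suffices.

If $\|\zeta\|>\beta$, it is enough to prove that $m+\tau\beta^2\le\beta\|d+\tau\zeta\|$. For $m\ge0$, this follows by squaring and comparing term by term. For $m<0$, we have $m=\langle\zeta,d\rangle$, and
\[
\beta\|d+\tau\zeta\|\ge\frac{\beta}{\|\zeta\|}\langle\zeta,d+\tau\zeta\rangle\ge m+\tau\beta^2 .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm-moving}
Let $1<p<\infty$, and let the proper lsc functions $\varphi_t\ge0$ satisfy $(\mathsf H_1)$ and $(\mathsf H_2)$. Let $f\in L^p(0,T;\H)$ and $x_0\in\dom\varphi_0$. If $p>2$, assume also that there is $\xi_0\in\partial\varphi_0(x_0)$.

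Then \eqref{P} has a unique strong solution $x$, and $x\in W^{1,p}(0,T;\H)$. The norm $\|\dot x\|_p$ is bounded in terms of $p$, $\kappa$, $T$, $\|f\|_p$, $\|a\|_p$, $\varphi_0(x_0)$ and, if $p>2$, $\|\xi_0\|$. The scheme \eqref{scheme} is well defined on every sufficiently fine partition, and its affine interpolants converge uniformly to $x$ as the mesh tends to zero.
\end{theorem}

\begin{proof}
Put $r_k:=1+\|\xi_k\|$ and $F_k:=1+\|f_k\|+a_k$. The letter $C$ denotes constants depending only on the quantities listed in the statement. We have $\sum_k\tau_kF_k^p\le C$, and $\max_k\tau_kF_k$ tends to zero with the mesh. The main task is to show that, on fine partitions, the scheme is well defined and
\begin{equation}\label{discrete}
\sum_{k=1}^n\tau_kr_k^p\le C .
\end{equation}

\noindent\textbf{Claim 1:} \emph{This holds for $1<p<2$.}

Let $\eps:=(p-1)/48$ and $\delta:=\eps/(4\kappa)$. For a level $\beta_0\ge1$ to be chosen, define
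\begin{gather*}
e_k(\beta):=\inf_{w\in\H}\{\varphi^k(w)+\beta\|x_k-w\|\},\qquad
E_k:=\int_{\beta_0}^\infty e_k(\beta)\beta^{p-3}\,d\beta,\\
\Phi(r):=\int_{\beta_0}^\infty\min(r,\beta)^2\beta^{p-3}\,d\beta .
\end{gather*}
For $r\ge\beta_0$ we have $\Phi(r)\ge r^p/(2-p)$. Moreover,
\begin{equation}\label{integrals}
\int_0^\infty\min(r,\beta)\beta^{p-3}\,d\beta=\frac{r^{p-1}}{(p-1)(2-p)},\qquad
r\int_{\beta_0}^\infty\min(r,\beta)\beta^{p-3}\,d\beta\le\frac{\Phi(r)}{p-1}.
\end{equation}
For $r\ge\beta_0$, the inequality follows from the identity. For $r<\beta_0$, its left-hand side equals $\Phi(r)$. Set
\[
K:=\frac{3^p\eps^{1-p}}{(p-1)(2-p)},\qquad
Y:=\frac{\varphi_0(x_0)}{2-p}+K\int_0^T(1+\|f\|+a)^p\,dt,
\]
and fix $\beta_0\ge1$ with $Y\beta_0^{1-p}<\delta$. We prove by induction that $x_k$ exists and that
\begin{equation}\label{induction}
E_k+\frac1{16}\sum_{i=1}^k\tau_i\Phi(r_i)\le\frac{\varphi_0(x_0)}{2-p}+K\sum_{i=1}^k\tau_iF_i^p .
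\end{equation}
The right-hand side is at most $Y$. Since $r^p\le\beta_0^p+\Phi(r)$, this will give \eqref{discrete}. The case $k=0$ follows from $e_0\le\varphi_0(x_0)$.

Assume \eqref{induction} for $k-1$. As $e_{k-1}$ is nondecreasing and $E_{k-1}\le Y$,
\[
e_{k-1}(\beta)\le Y\beta^{2-p}<\delta\beta\qquad\text{for all }\beta\ge\beta_0 .
\]
Fix $\beta\ge\beta_0$, take any $w$ with $\varphi^{k-1}(w)+\beta\|x_{k-1}-w\|<\delta\beta$, and let $\hat w$ be a transport of $w$ to time $t_k$. Since $\varphi^{k-1}\ge0$,
\[
\|\hat w-z_k\|\le\delta+\tau_kF_k,\qquad \varphi^k(\hat w)\le\delta\beta+\tau_kF_k .
\]
Use this first with $\beta=\beta_0$. If the partition is fine enough, independently of $k$, then $\tau_kF_k\le\delta$ and Lemma~\ref{lem-prox} applies with $R=2\delta$. So $x_k$ exists and $\|x_k-z_k\|<2\delta$.

Now let $\beta\ge\beta_0$ be arbitrary, and put
\[
d:=x_k-\hat w,\qquad\zeta:=\xi_k+\kappa r_kd .
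\]
Then $\|d\|\le4\delta$, so $\|\zeta-\xi_k\|\le\eps r_k$. Assumption $(\mathsf H_1)$ reads $\varphi^k(x_k)\le\varphi^k(\hat w)+\langle\zeta,d\rangle$. Using $\hat w$ and $x_k$ as competitors in the definition of $e_k$, we find
\[
e_k(\beta)\le\varphi^{k-1}(w)+\tau_ka_k+\min\bigl(\beta\|d\|,\langle\zeta,d\rangle\bigr).
\]
Furthermore, $d+\tau_k\zeta=(x_{k-1}-w)+\tau_kG$ with $\|G\|\le F_k+\eps r_k$.

Put $c:=\min(\|\zeta\|,\beta)$ and $b:=\min(r_k,\beta)\ge1$. Then $c\le2b$ and $b\le2c+2$, so that $b^2/8\le c^2+1$. Apply Lemma~\ref{lem-elem} and take the infimum over $w$:
\begin{align*}
e_k(\beta)+\tfrac18\tau_kb^2
&\le e_{k-1}(\beta)+\tau_kb\,(3F_k+2\eps r_k)\\
&\le e_{k-1}(\beta)+3\eps\tau_kr_kb+3\tau_kF_k\min(3F_k/\eps,\beta).
\end{align*}
In the last step we distinguished whether or not $3F_k\le\eps r_k$. Multiply by $\beta^{p-3}$ and integrate over $\beta\ge\beta_0$. By \eqref{integrals} and the choice of $\eps$,
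\[
E_k+\tfrac18\tau_k\Phi(r_k)\le E_{k-1}+\tfrac1{16}\tau_k\Phi(r_k)+K\tau_kF_k^p .
\]
This proves \eqref{induction} for $k$.

\smallskip
\noindent\textbf{Claim 2:} \emph{The scheme is well defined and \eqref{discrete} holds for $p\ge2$.}

Let $\hat x_{k-1}$ be a transport of $x_{k-1}$ to time $t_k$. Comparing $x_k$ with this point in \eqref{scheme} gives
\[
\varphi^k(x_k)+\tfrac12\tau_k\|\xi_k\|^2\le\varphi^{k-1}(x_{k-1})+\tfrac12\tau_kF_k^2 .
\]
By induction, the energies stay bounded, and on fine partitions Lemma~\ref{lem-prox} applies at each step with $w=\hat x_{k-1}$. We also obtain $\sum_k\tau_kr_k^2\le C$, which settles $p=2$.

Let $p>2$ and $\eps:=1/(2p)$. For $\beta\ge r_0$, consider a maximal block $j<k\le l$ of consecutive indices with $r_k>\beta$. Then $r_j\le\beta$, and
\[
\ell:=\sum_{j<k\le l}\tau_k(r_k+F_k)\le\frac1\beta\sum_{k=1}^n\tau_kr_k(r_k+F_k)\le\frac C\beta .
\]
Fix $\beta_0\ge r_0$ so large that this bound gives $\kappa\ell\le\eps$ whenever $\beta\ge\beta_0$.

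For $k$ in such a block, the vector $d:=x_k-\hat x_{k-1}$ satisfies $\|d+\tau_k\xi_k\|\le\tau_kF_k$ and $\|d\|\le\tau_k(r_k+F_k)\le\ell$. Assumption $(\mathsf H_1)$ at $x_k$, together with $\|\xi_k\|^2\ge r_k^2-2r_k$, gives
\[
\varphi^k(x_k)-\varphi^{k-1}(x_{k-1})
\le\tau_ka_k+\langle\xi_k,d\rangle+\eps r_k\|d\|
\le\tau_k\bigl(5r_kF_k-(1-\eps)r_k^2\bigr).
\]
A transport of $x_l$ back to time $t_j$ lies within distance $\ell$ of $x_j$. Hence $(\mathsf H_1)$ at $x_j$ gives
\[
\varphi^l(x_l)+\sum_{j<k\le l}\tau_ka_k\ge\varphi^j(x_j)-(1+\eps)\beta\ell .
\]
Combine these inequalities and sum over all blocks:
\[
\sum_{k:\,r_k>\beta}\tau_k\bigl((1-\eps)r_k^2-(1+\eps)\beta r_k-8r_kF_k\bigr)\le0
\qquad(\beta\ge\beta_0).
\]
Multiplying by $\beta^{p-3}$ and integrating over $\beta\ge\beta_0$, we arrive at
\[
\Bigl(\frac{1-\eps}{p-2}-\frac{1+\eps}{p-1}\Bigr)\sum_{k:\,r_k>\beta_0}\tau_kr_k^p
\le\frac1{p-2}\sum_{k=1}^n\tau_k\bigl(\beta_0^{p-2}r_k^2+8F_kr_k^{p-1}\bigr).
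\]
The coefficient on the left is positive, and Young's inequality yields \eqref{discrete}.

\smallskip
\noindent\textbf{Claim 3:} \emph{The interpolants converge to the unique strong solution.}

For a partition $\pi$, let $x^\pi$ be the affine interpolant. Let $\xi^\pi,r^\pi,f^\pi$ be the step functions with values $\xi_k,r_k,f_k$ on $]t_{k-1},t_k]$. Then $\dot x^\pi+\xi^\pi=f^\pi$. As the mesh tends to zero, $f^\pi\to f$ in $L^1$, and \eqref{discrete} gives $\eta_\pi:=\max_k\tau_k(r_k+F_k)\to0$.

For $t\in\,]t_{k-1},t_k]$, let $\tilde x^\pi(t)$ be a transport of $x_k$ to time $t$. It lies within $2\eta_\pi$ of $x^\pi(t)$. Transporting a point $u\in\dom\varphi_t$ to time $t_k$ and using $(\mathsf H_1)$ at $x_k$, we get
\begin{equation}\label{approx}
\varphi_t(u)\ge\varphi_t(\tilde x^\pi)+\langle\xi^\pi,u-\tilde x^\pi\rangle
-r^\pi\bigl(2\kappa\|u-\tilde x^\pi\|^2+2\eta_\pi+8\kappa\eta_\pi^2\bigr).
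\end{equation}
For two partitions $\pi,\pi'$, test \eqref{approx} with $u=\tilde x^{\pi'}(t)$ and add the symmetric inequality. The energies cancel, leaving
\[
\frac12\frac d{dt}\|x^\pi-x^{\pi'}\|^2
\le(r^\pi+r^{\pi'})\bigl(4\kappa\|x^\pi-x^{\pi'}\|^2+o(1)\bigr)+C\|f^\pi-f^{\pi'}\|,
\]
where $o(1)$ is uniform in $t$. By \eqref{discrete} and Gronwall's lemma, $x^\pi$ converges uniformly to some $x$ with $\|\dot x\|_p\le C$. Along a sequence of partitions, $\xi^\pi\rightharpoonup\xi:=f-\dot x$ and $r^\pi\rightharpoonup r$ in $L^p$.

Let $t<T$ be a Lebesgue point of $\xi$ and $r$, let $u\in\dom\varphi_t$, and let $\eta>0$. Repeat the derivation of \eqref{approx}, now transporting between $t$ and the nodes close to $t$. For small $\ell>0$, fine partitions and $s\in\,]t,t+\ell]$, we obtain
\[
\varphi_t(u)\ge\inf_{\|w-x(t)\|\le\eta}\varphi_t(w)+\langle\xi^\pi(s),u-x(t)\rangle
-r^\pi(s)\bigl(2\kappa\|u-x(t)\|^2+\eta\bigr).
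\]
Average over $s$ and pass to the limit in $\pi$. Then let $\ell\downarrow0$, and finally $\eta\downarrow0$. Since $\varphi_t$ is lsc,
\[
\varphi_t(u)\ge\varphi_t(x(t))+\langle\xi(t),u-x(t)\rangle-2\kappa r(t)\|u-x(t)\|^2 .
\]
Thus $\xi(t)\in\partial\varphi_t(x(t))$, and $x$ is a strong solution.

If $z$ is another strong solution, with reaction $\zeta$, then $(\mathsf H_1)$ gives
\[
\frac12\frac d{dt}\|x-z\|^2\le\kappa(2+\|\xi\|+\|\zeta\|)\|x-z\|^2 .
\]
Hence $z=x$ by Gronwall's lemma.
\end{proof}

\section{A Br\'ezis--Ekeland--Nayroles-Type Principle in $W^{1,p}$}\label{sec-BEN}

We finish with a pointwise counterpart, for \eqref{P}, of the residual introduced in \cite{GV}. Given $z\in W^{1,1}(0,T;\H)$ with $z(0)=x_0$, put $\zeta:=f-\dot z$ and
\[
m_z(t):=\inf_{u\in\dom\varphi_t}\Bigl\{\varphi_t(u)-\varphi_t(z(t))-\langle\zeta(t),u-z(t)\rangle
+\kappa(1+\|\zeta(t)\|)\|u-z(t)\|^2\Bigr\}.
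\]
Then $m_z\le0$. Let $\mathcal E(z)\in[-\infty,0]$ be its lower integral, that is, the supremum of $\int_0^Tm$ over integrable functions $m\le m_z$.

\begin{theorem}
Under the assumptions of Theorem~\ref{thm-moving}, the residual $\mathcal E$ vanishes at exactly one trajectory, the solution $x\in W^{1,p}(0,T;\H)$. Moreover, for every $z$ as above,
\[
\|z-x\|_\infty^2\le C\,|\mathcal E(z)|\,\exp\bigl(2\kappa\|f-\dot z\|_1\bigr),
\]
where $C$ depends only on the quantities listed in that theorem.
\end{theorem}

\begin{proof}
Assumption $(\mathsf H_1)$ gives $m_x=0$ a.e., so $\mathcal E(x)=0$. Let $m\le m_z$ be integrable. Take $u=x(t)$ in the definition of $m_z(t)$, and use $(\mathsf H_1)$ at $x(t)$ with $u=z(t)$. This yields
\[
\frac12\frac d{dt}\|x-z\|^2\le-m+\kappa(2+\|\xi\|+\|\zeta\|)\|x-z\|^2 .
\]
Gronwall's lemma and the bound on $\|\xi\|_1$ from Theorem~\ref{thm-moving} prove the estimate. The estimate in turn shows that the zero is unique.
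\end{proof}

\section*{Concluding remarks}

Convex subgradient flows in Hilbert spaces have maximal $L^p$-regularity in the same range $1<p<\infty$ as linear parabolic equations. The optimal universal constant is $p/(2\sqrt{p-1})$. The regularity persists under $(\mathsf H_1)$ and $(\mathsf H_2)$, where it supplies the integrable velocity that the quadratic correction requires.

Two matters are left open. For moving or nonconvex energies we have obtained neither the best constants nor the threshold $L(\log L)^{1/2}$. Also, for $p<2$ our proof needs $(\mathsf H_1)$ with one constant on the whole space, since it gives no bound on the energy along the trajectory. We do not know how far this can be relaxed to constants that grow with the energy.

\end{document}
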